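# High-Dimensional Distributed Composite Optimization on Every Network: Optimal Rates and Nonlinear Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds a network needs to minimize an average of private, time-invariant, convex Lipschitz losses plus a common regularizer. The network is known, messages are unrestricted, and each node may take any number of local mirror steps that does not grow with the dimension. The decision set is the unit ball of $\ell_p^n(X)$, where $1<p<\infty$, $X$ is any finite-dimensional normed space, and $n$ is arbitrarily large. For every time-varying directed network with flooding time $D$, we identify the minimax error, up to a factor 2 and $D$ rounds, with the disagreement of martingales indexed by the network. On a fixed connected graph, the error after $T$ rounds is asymptotically within a factor 2 of $\sigma/T$, for a constant $\sigma$ that we bound by a nonlinear spectral gap. The cost of a network depends on the norm: bounded-degree expanders cost a constant factor in $\ell_p$ for $p\le2$, and a factor of order $\min\{p,\log m\}$ for $p>2$, where $m$ is the number of nodes. In the Euclidean case, $\sigma$ is the exact asymptotic constant, an explicit proximal algorithm attains it, and it also governs smooth losses. It can be arbitrarily smaller than both the diameter and the inverse square root of the eigengap of every gossip matrix.

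## I. Introduction

In distributed multi-agent optimization, nodes with private objectives reach a common decision by talking to their neighbors. Communication is often the scarce resource, so a basic question is how the required number of rounds depends on the network and on the geometry of the problem.

Yuan, Hong, Ho and Xu [1] combined composite mirror descent in a general norm with time-varying networks. They proved an average regret of order $1/\sqrt T$ and asked for order-optimal upper and lower bounds. In their analysis the network enters through a mixing factor that is the same for all norms.

Sharper results are known in Euclidean geometry. Wan et al. [2] obtained nearly optimal regret in terms of the spectral gap. For time-invariant nonsmooth losses, Arjevani and Shamir [3] proved, under a span assumption, that accuracy $\varepsilon$ needs $\Omega(1/\varepsilon)$ rounds. Lan, Lee and Zhou [4] attained $O(1/\varepsilon)$ rounds with Bregman primal steps and Euclidean multipliers. Scaman et al. [5] attained $O(1/(\varepsilon\sqrt\gamma))$ rounds under local Lipschitz bounds, where $\gamma$ is the eigengap of a gossip matrix. They also showed that for each $\gamma$ this is optimal on *some* graph. These results do not determine the complexity of a *given* network, or how it changes with the norm.

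We address both questions for the problem of [1] with time-invariant losses:
$$\min_{x\in\mathcal K}F(x),\qquad F(x)=\frac1m\sum_{i=1}^m\ell_i(x)+r(x).\tag{1}$$
The contributions are as follows.

- First, for every time-varying directed network with finite flooding time, we characterize the high-dimensional minimax error in $\ell_p^n(X)$ (Theorem 1). Unlike those of [3], [5], the lower bound needs no span assumption and covers randomized algorithms.
- Second, on fixed graphs we place the network factor between two embedding parameters, the larger of which is controlled by a nonlinear spectral gap (Theorem 2). We determine its order for every $\ell_p$ norm, $1<p<\infty$, on paths, hypercubes and bounded-degree expanders (Corollary 1). The network and the norm do not contribute separate factors.
- Third, in Euclidean geometry we obtain the exact asymptotic constant on every connected graph, an algorithm attaining it, and the optimal order for smooth losses (Theorem 3). The bound of [5] can be improved by an arbitrarily large factor, even on vertex-transitive graphs (Theorem 4).

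Several tools are borrowed. The passage to a Bayesian problem by minimax duality is standard in online learning [6], and exchanging posterior means is the agreement protocol studied in [7]. Our hard losses adapt the shifted maxima of Nemirovski [8] and Woodworth et al. [9]. Reading an algorithm off a dual semidefinite program follows Drori and Taylor [10]. Martingale transforms were used for adaptive regret bounds in [11].

Section II sets up the model. Sections III, IV and V treat time-varying networks, fixed networks and Euclidean geometry. Section VI concludes.

*Notation and Terminology:* We write $[m]=\{1,\dots,m\}$ with $m\ge2$, and $\bar v$ for the mean of $v_1,\dots,v_m$. Dual norms are $\|\cdot\|_*$, and $q=p/(p-1)$. Random vectors carry the $L_p$ norm, and random dual vectors the $L_q$ norm. The letters $c,C$ denote positive absolute constants, and $C_p$ depends only on $p$. The symbol $\asymp$ means equality up to constant factors.

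## II. Problem Setting

### A. The Problem

The nodes know the directed edge sets $\mathcal E_1,\mathcal E_2,\dots$ and share randomness. In round $t$:

- node $i$ makes at most $Q$ adaptive oracle calls to $\ell_i$;
- it then sends an arbitrary message along each edge $(i,j)\in\mathcal E_t$.

After its calls in round $T$, node $j$ outputs $\hat x_j\in\mathcal K$.

Let $\preceq$ be the partial order generated by $(i,t)\preceq(j,t+1)$ whenever $i=j$ or $(i,j)\in\mathcal E_t$. Information can travel from $u$ to $u'$ exactly when $u\preceq u'$.

### B. Feedback Model

In a call, node $i$ submits a proper, lower semicontinuous, strictly convex function $h:\mathcal K\to\mathbb R\cup\{+\infty\}$. It receives
$$x=\arg\min_{\mathcal K}(\ell_i+h),\qquad \ell_i(x),\qquad g_i(x)\in\partial\ell_i(x).$$
The selection $g_i$ is part of the instance. Taking $h$ to be the indicator of a point gives a subgradient query. Other choices give composite Bregman proximal steps. Algorithms are measurable and are defined for all sequences of answers.

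### C. Assumptions

**Assumption 1.** There is an integer $D$, the flooding time, such that $(i,t)\preceq(j,t+D)$ for all $i,j,t$.

The $B$-connected networks of [1] satisfy this with $D=mB$.

**Assumption 2.** A finite-dimensional normed space $X$ and $p\in(1,\infty)$ are fixed. The set $\mathcal K$ is the unit ball of $X^n$ under $\|x\|=(\frac1n\sum_a\|x^a\|^p)^{1/p}$. The pairing is $\langle y,x\rangle=\frac1n\sum_a\langle y^a,x^a\rangle$.

The choice $X=\mathbb R$ gives $\ell_p^n$. The *Euclidean case* is $X=\mathbb R$, $p=2$. Put $\kappa=1$ in that case and $\kappa=2$ otherwise.

**Assumption 3.** Each $\ell_i$ is convex and $G_i$-Lipschitz on $\mathcal K$, with $\|g_i\|_*\le G_i$ and $\frac1m\sum_iG_i^2\le1$. The regularizer $r$ is convex and continuous. All nodes know $r$ and the $G_i$.

The mean-square normalization is that of [5]. The minimax error is
$$\mathrm{Err}(T)=\inf_Q\ \sup_{n,r,(G_i)}\ \inf_{\rm algorithms}\ \sup_{\rm instances}\ \max_j\ \mathbb E\big[F(\hat x_j)-\min_{\mathcal K}F\big].$$
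Thus upper bounds hold in every dimension, while lower bounds take $n$ large after $Q$ and $T$ are fixed.

### D. Network Martingales

A *network martingale* is a family $M_{i,t}=\mathbb E[Z\mid\mathcal F_{i,t}]$, where $Z\in L_p(X)$ has norm at most 1 and the $\sigma$-fields increase along $\preceq$.

For vectors in a normed space, define their *disagreement* by
$$\mathrm{dis}(v)=\inf_w\Big(\frac1m\sum_i\|v_i-w\|^2\Big)^{1/2}=\max_Y\frac1m\sum_i\langle Y_i,v_i\rangle.\tag{2}$$
The maximum is over *admissible* $Y$, meaning $\sum_iY_i=0$ and $\frac1m\sum_i\|Y_i\|_*^2\le1$. The second equality is the duality formula for a quotient norm. We also use the elementary bounds
$$\Big(\frac1m\sum_i\|v_i-\bar v\|^2\Big)^{1/2}\le\kappa\,\mathrm{dis}(v),\qquad \mathrm{dis}(v)^2\le\frac1{m^2}\sum_{i,j}\|v_i-v_j\|^2\le4\,\mathrm{dis}(v)^2.\tag{3}$$

Finally, set
$$\delta_N=\sup_M\ \min_\lambda\ \mathrm{dis}\Big(\Big(\sum_{t=1}^N\lambda_{i,t}M_{i,t}\Big)_{i\in[m]}\Big),$$
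where $M$ ranges over network martingales and each $\lambda_i$ is a deterministic probability vector.

## III. Time-Varying Network Model

### A. Algorithm PMD

Fix $\varepsilon>0$. Choose a finite net in $\mathcal K$ such that every point has a net point within distance $\varepsilon$ at which $r$ differs by at most $\varepsilon$. Round each subgradient $g_i(x)$ to a point $\tilde g_i(x)$ of a finite $\varepsilon$-net of the dual ball of radius $G_i$.

> **Algorithm 1. PMD: Posterior Mean Descent**
>
> **Input:** a finitely supported prior on instances, a horizon $N$, counts $k_{i,t}$ and weights $\lambda$. Let $Z$ be a minimizer of the random instance.
>
> 1. In round $t\le N$, node $i$ repeats the following $k_{i,t}$ times. It computes the conditional mean of $Z$ given the recorded answers it knows, rounds it to a net point $x$, and records $\tilde g_i(x)$.
> 2. Let $M_{i,t}$ be its resulting conditional mean. Nodes forward all recorded answers in every round.
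> 3. In round $N+D$, every node outputs the rounding of $\bar v$, where $v_i=\sum_t\lambda_{i,t}M_{i,t}$.

### B. Main Convergence Results

**Theorem 1.** Under Assumptions 1–3, for every $T>D$,
$$\delta_{T+D}\le\mathrm{Err}(T)\le\kappa\,\delta_{T-D}.$$

**Remark 1.** The upper bound uses only subgradient queries and needs no Lipschitz bound on $r$. It is attained by a random mixture of copies of Algorithm 1, and we claim no computational efficiency for it. The lower bound holds with $r=0$.

### C. Proof of Theorem 1

We use two lemmas, both proved in Appendix A.

**Lemma 1.** There is $Q=Q(\varepsilon,p,X)$ such that, for every prior, some counts $k_{i,t}\le Q$ and weights $\lambda$ give Algorithm 1 expected error at most $\kappa\delta_N+8\varepsilon$.

Bold letters denote the vector of $n$ copies of a random variable on the $n$-fold product space.

**Lemma 2.** Let $W\in L_q(X^*)$ satisfy $\mathbb E[W\mid\mathcal F]=0$. Then $\mathbb E|\langle\mathbf W,x\rangle|\to0$ as $n\to\infty$, uniformly over $\mathcal F^{\otimes n}$-measurable $x\in\mathcal K$.

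*Upper bound.* Say that two instances have the same type if, at every net point, they have the same rounded subgradients and the same value of $\lfloor(F-\min F)/\varepsilon\rfloor$. There are finitely many types. Choose a representative of each.

Consider deterministic algorithms that query net points, use only rounded subgradients, and output a common net point. Their output depends only on the type, so they induce a finite matrix game against the representatives. By Lemma 1 and the minimax theorem, some mixture has error at most $\kappa\delta_{T-D}+8\varepsilon$ on every representative. On any other instance the error is at most $\varepsilon$ larger. Let $\varepsilon\to0$.

*Lower bound.* Fix $Q$ and $\varepsilon>0$, and put $N=T+D$. Apply the minimax theorem to $\lambda$ and to $Y$ in (2). This gives a network martingale and an admissible $Y$ with
$$\frac1m\sum_i\min_{t\le N}\mathbb E\langle Y_i,M_{i,t}\rangle>\delta_N-\varepsilon.\tag{4}$$
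After shrinking $Z$ and $Y$ slightly, we may assume $\|Z\|<1$ and $\|Y_i\|_*<G_i$ for some $G_i$ satisfying Assumption 3.

Put $Y_{i,t}=\mathbb E[Y_i\mid\mathcal F_{i,t}]$. Define a random instance by $r=0$ and
$$\ell_i(x)=\max_{s\in[N]}\Big\{-\langle\mathbf Y_{i,s},x\rangle-\frac{\varepsilon s}{N}\Big\},$$
where $g_i(x)$ is the gradient of the first maximal piece. Note that $\mathbb E\langle Y_{i,s},Z\rangle=\mathbb E\langle Y_i,M_{i,s}\rangle$. By (4) and the law of large numbers, with probability tending to one the instance satisfies Assumption 3 and
$$\mathbf Z\in\mathcal K,\qquad F(\mathbf Z)\le-\delta_N+\varepsilon.\tag{5}$$

Fix an algorithm and its random seed. Run it against a truncated oracle, which at $(i,t)$ uses only the pieces $s\le t$. By induction, everything node $i$ sees in round $t$ is $\mathcal F_{i,t}^{\otimes n}$-measurable.

Apply Lemma 2 and a union bound over at most $mTQN$ events. With probability $1-o(1)$, uniformly in the algorithm, every point $x$ returned at $(i,t)$ satisfies
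$$|\langle\mathbf Y_{i,s}-\mathbf Y_{i,t},x\rangle|<\varepsilon/N\qquad\text{for all }s>t.$$
All omitted pieces then lie strictly below piece $t$ at $x$. Since $\ell_i$ dominates its truncation, $x$ also minimizes $\ell_i+h$, with the same value and selected subgradient. The true run therefore coincides with the truncated run.

Any output $\hat x$ of the truncated run is $\mathcal F_{i,N}^{\otimes n}$-measurable for every $i$, by Assumption 1. Lemma 2, applied to $Y_i-Y_{i,N}$, shows that with probability $1-o(1)$,
$$F(\hat x)\ge-\frac1m\sum_i\langle\mathbf Y_{i,N},\hat x\rangle-\varepsilon\ge-\frac1m\sum_i\langle\mathbf Y_i,\hat x\rangle-2\varepsilon=-2\varepsilon.$$
With (5), the error is at least $\delta_N-3\varepsilon$ with probability $1-o(1)$. Errors are nonnegative, so some valid instance has expected error at least $(1-o(1))(\delta_N-3\varepsilon)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

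## IV. Fixed Network Model

From now on, the network is a fixed connected undirected graph with distances $d_{ij}$ and diameter $D$. Thus $(i,s)\preceq(j,t)$ means $t-s\ge d_{ij}$. Define
$$\sigma_N=\sup_M\mathrm{dis}(A),\qquad A_i=\sum_{t=1}^NM_{i,t},\qquad \sigma=\sup_N\sigma_N.$$
Appending a round in which every node has the full $\sigma$-field shows that $\sigma_N$ is nondecreasing.

### A. Main Convergence Results

Let $\beta$ be the least constant such that $\|\sum_l\pm\xi_l\|\le\beta\|\sum_l\xi_l\|$ for all signs and all finite martingale difference sequences in $L_p(X)$. This is the UMD constant [12]. It is finite, and it equals $\max\{p,q\}-1$ when $X=\mathbb R$ [13].

Define two embedding parameters:

- $\Lambda^-$ is the supremum of $\mathrm{dis}(\phi)$ in $L_p$ over random real functions with $|\phi_i-\phi_j|\le d_{ij}$ almost surely.
- $\Lambda^+$ is the supremum of $\mathrm{dis}(\phi)$ over maps $\phi:[m]\to L_p(X)$ with $\|\phi_i-\phi_j\|\le d_{ij}$.

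In the Euclidean case, their squares are the spread constant [14] and the maximum variance of an unfolding of the graph [15].

**Theorem 2.** Let Assumptions 2 and 3 hold on a fixed connected graph.

(a) For all $T,N\ge1$,
$$\frac{\sigma_N}{\kappa(T+N)}\le\delta_T\le\frac{\sigma_T}T.$$
Consequently $\sigma_T/(5T)\le\mathrm{Err}(T)\le4\sigma_T/T$ for $T\ge2D$, and
$$\sigma/\kappa\le\liminf_{T\to\infty}T\,\mathrm{Err}(T)\le\limsup_{T\to\infty}T\,\mathrm{Err}(T)\le\kappa\sigma.$$

(b) $\beta\Lambda^-\le\sigma\le\beta\Lambda^+$.

**Corollary 1.** For $X=\mathbb R$, the constant $\sigma$ is as follows.

| Network | $1<p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| Path | $(q-1)\sqrt{\frac{m^2-1}{12}}$ | $\sqrt{\frac{m^2-1}{12}}$ | $(p-1)\sqrt{\frac{m^2-1}{12}}$ |
| Hypercube, $m=2^k$ | between $c\sqrt k$ and $C_p\sqrt k$ | $\sqrt k/2$ | $\asymp p\sqrt{k\min\{p,k\}}$ |
| Regular expander | $\asymp q$ | $\asymp1$ | $\asymp p\min\{p,\log m\}$ |

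In the last row, the constants depend only on the degree and a lower bound on the spectral gap. Moreover, on every connected graph, $\sigma\asymp p\bar d$ for $p\ge\max\{2,\ln m\}$, where $\bar d=(m^{-2}\sum_{i,j}d_{ij}^2)^{1/2}$.

*Proof:* See Appendices B and C.

### B. Discussions

*Nonlinear spectral gaps.* Let $P$ be a symmetric stochastic matrix supported on the graph. Its reciprocal nonlinear spectral gap [16] is the least $\Gamma$ such that, for all $v_i\in L_p(X)$,
$$\frac1{m^2}\sum_{i,j}\|v_i-v_j\|^2\le\frac\Gamma m\sum_{i,j}P_{ij}\|v_i-v_j\|^2.$$
By (3), $\sigma\le\beta\Lambda^+\le\beta\sqrt\Gamma$. The upper estimate in Theorem 2(b) has the right order for $\ell_p$ on expanders, but it is not always tight. On the hypercube with $p<2$, the coordinate embedding gives $\Lambda^+\ge k^{1/p}/2$, whereas $\sigma\le C_p\sqrt k$.

*Size of the effect.* Bourgain's random distance functions [17] give $\Lambda^-\ge c\bar d/\log m$, and (3) gives $\Lambda^+\le\bar d$. Changing the norm therefore changes the network factor $\sigma/\beta$ by at most $O(\log m)$. On networks of logarithmic diameter, this is the entire cost of the network. Corollary 1 shows that the whole range occurs.

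### C. Proof of Theorem 2

We first record a Euclidean fact.

**Lemma 3.** Finitely many vectors $z,(x_u)$ in a Hilbert space have the Gram matrix of a Euclidean network martingale $Z,(M_u)$ if and only if
$$\|z\|\le1,\qquad\langle z-x_u,x_{u'}\rangle=0\quad\text{for all }u'\preceq u.\tag{6}$$

*Proof:* Necessity is immediate. For sufficiency, realize the vectors as centered jointly Gaussian variables, and let $\mathcal F_u$ be generated by the $x_{u'}$ with $u'\preceq u$. Then $z-x_u$ is independent of $\mathcal F_u$. ∎

*(a)* Uniform weights give the upper bound.

For the lower bound, take $M$ on times $[N]$ and an admissible $Y$ attaining $\mathrm{dis}(A)$. Use the trivial $\sigma$-field for $t\le0$ and the full one for $t>N$. Then $c_i(t)=\mathbb E\langle Y_i,M_{i,t}\rangle$ equals a constant $a_i$ for $t\le0$ and a constant $b_i$ for $t>N$, with $\sum_ia_i=\sum_ib_i=0$.

Define a companion martingale $M'$, with $Y'=-Y$ and corresponding pairings $c_i'(t)$.

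- If $\kappa=2$, reveal everything to all nodes at time 1.
- If $\kappa=1$, put $M'_{i,t}=Z-M_{i,N+1-t}$. These vectors satisfy (6), because the graph is undirected. Realize them, together with $Z$ and $Y'$, by Gaussian variables.

In both cases $c_i+c_i'$ takes a single value $e_i$ outside $[N]$, namely $0$ or $a_i$. Hence $\sum_ie_i=0$. Also
$$\frac1m\sum_i\sum_{t=1}^N\big(c_i(t)+c_i'(t)\big)=\frac2\kappa\,\mathrm{dis}(A).$$

Choose $(M,Y)$ or $(M',Y')$ by a fair coin, and delay it by an independent uniform $U\in\{-N,\dots,T-1\}$. Reveal both choices to all nodes at the start. The result is a network martingale $\tilde M$ with an admissible $\tilde Y$.

For $s\in[T]$, the values of $s-U$ cover $[N]$. Therefore
$$\mathbb E\langle\tilde Y_i,\tilde M_{i,s}\rangle=\frac{Te_i+\sum_{t=1}^N(c_i(t)+c_i'(t))}{2(T+N)},$$
which does not depend on $s$. By (2), every choice of weights has disagreement at least $\mathrm{dis}(A)/(\kappa(T+N))$. The remaining claims of (a) follow from Theorem 1.

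*(b), upper bound.* We may take $N$ even. For an edge $\{i,j\}$,
$$A_i-A_j=\sum_{t\text{ odd}}(M_{i,t+1}-M_{j,t})-\sum_{t\text{ odd}}(M_{j,t+1}-M_{i,t}).\tag{7}$$
Each sum collects the even differences of a martingale that alternates between the two nodes and ends with $Z$. It thus equals $\frac12(Z+\sum_l(-1)^l\xi_l)$, where the $\xi_l$ are that martingale's differences and sum to $Z$. The two copies of $Z$ cancel, so $\|A_i-A_j\|\le\beta$. Hence $\mathrm{dis}(A)\le\beta\Lambda^+$.

*(b), lower bound.* Let $\phi$ be a random 1-Lipschitz function. Replace it by $\lfloor\phi+U\rfloor$, with $U$ independent and uniform on $[0,1]$. This preserves the Lipschitz property and, by Jensen's inequality, does not decrease the disagreement. After subtracting its minimum, $\phi$ takes values in $\{0,\dots,D\}$.

Take martingale differences $\xi_l$, independent of $\phi$, whose sum $Z$ has norm 1. Multiplying them by a common random sign makes $\xi_1$ centered. Reveal $\phi$ to everyone, and reveal the $l$th $\sigma$-field to node $i$ at time $3Dl+(-1)^l\phi_i$. These times increase in $l$ and are 1-Lipschitz in $i$, so they define a network martingale. For large $N$, up to a term common to all nodes,
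$$A_i=-\phi_iW,\qquad W=\sum_l(-1)^l\xi_l.$$
Applying a norming functional of $W$, conditionally on $\phi$, gives $\mathrm{dis}(A)\ge\|W\|\,\mathrm{dis}(\phi)$. Any sign pattern becomes alternating after zero differences are inserted. Thus $\|W\|$ can approach $\beta$. ∎

## V. Euclidean Model

### A. Algorithm NPD

Write $V(v)=\mathrm{dis}(v)^2=\frac1m\sum_i\|v_i-\bar v\|^2$. By Lemma 3, $\sigma_N^2$ is the maximum of $V((\sum_tx_{i,t})_i)$ subject to (6). This is a semidefinite program in a Gram matrix of order $mN+1$.

Its dual minimizes $s^2$ over scalars $(H_{uu'})_{u'\preceq u}$ such that, for all vectors $z,(x_u)$,
$$V\Big(\Big(\sum_tx_{i,t}\Big)_i\Big)+\sum_u\Big\langle z-x_u,\sum_{u'\preceq u}H_{uu'}x_{u'}\Big\rangle\le s^2\|z\|^2.\tag{8}$$
The dual is strictly feasible: take $H$ to be a large multiple of the identity, and then $s$ large. There is therefore no duality gap, and (8) has a solution for every $s>\sigma_N$. Setting all vectors except $x_u$ to zero shows that $H_{uu}>0$.

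> **Algorithm 2. NPD: Network Proximal Descent**
>
> **Input:** a horizon $N$, a solution $(H,s)$ of (8), and $\rho>0$. Put $\eta=\rho m/(2N)$.
>
> 1. At $u=(i,t)$ with $t\le N$, compute
> $$x_u=\arg\min_{x\in\mathcal K}\ \ell_i(x)+r(x)+\frac{\eta H_{uu}}2\|x\|^2+\eta\sum_{u'\prec u}H_{uu'}\langle x_{u'},x\rangle.$$
> 2. In every round, forward all newly learned iterates.
> 3. In round $N+D$, output $\bar v$, where $v_i=\frac1N\sum_tx_{i,t}$.

The coefficients $H$ do not depend on the losses or on the dimension.

### B. Main Convergence Results

**Theorem 3.** Consider the Euclidean case on any fixed connected graph.

(a) Under Assumption 3, Algorithm 2 with $\rho=N/s$ has error at most $s/N$. Letting $s-\sigma_N\to0$, it attains the optimal constant $\lim_{T\to\infty}T\,\mathrm{Err}(T)=\sigma$.

(b) $\sigma\le3\sigma_D$. Consequently $\sigma/(6T)\le\mathrm{Err}(T)\le2\sigma/T$ for all $T\ge2D$.

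(c) Replace the Lipschitz condition by the requirement that each $\ell_i$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient. Then the minimax error is $\asymp L\sigma^2/T^2$ for all $T\ge CD\ln(2D)$.

As in [5], a *gossip matrix* is symmetric and positive semidefinite, is supported on the edges and the diagonal, and has the constants as its kernel. Its eigengap is the ratio of its smallest positive eigenvalue to its largest.

**Theorem 4.** For every $K>0$ there is a connected vertex-transitive graph on which, in the Euclidean case,
$$K\sigma\le\min\{D,\ \Lambda^+,\ \gamma^{-1/2}\}$$
for the eigengap $\gamma$ of every gossip matrix.

*Proof:* See Appendix D.

### C. Proof of Theorem 3

*(a)* Let $z$ minimize $F$. The optimality condition in step 1 gives
$$(\ell_i+r)(x_u)-(\ell_i+r)(z)\le\eta\Big\langle z-x_u,\sum_{u'\preceq u}H_{uu'}x_{u'}\Big\rangle.$$
Averaging over $u$ and using (8) and convexity, we obtain
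$$\frac1m\sum_i\ell_i(v_i)+r(\bar v)-F(z)\le\frac{\rho s^2}{2N^2}-\frac\rho2V(v).\tag{9}$$
Replacing each $v_i$ by $\bar v$ on the left costs at most $\sqrt{V(v)}\le\frac\rho2V(v)+\frac1{2\rho}$. The choice $\rho=N/s$ gives $s/N$. The limit is Theorem 2(a) with $\kappa=1$.

*(b)* Take $N$ divisible by $D$. Let $E_{i,t}$ be the conditional expectation operators, extended by $0$ for $t\le0$ and by the identity for $t>N$. Put $\Pi_b=E_{1,(b+2)D}-E_{1,(b-1)D}$. For $bD<t\le(b+1)D$,
$$M_{i,t}=E_{1,(b-1)D}Z+E_{i,t}\Pi_bZ.$$
The contribution of this block to $(A_i-\bar A)_i$ has components in the range of $\Pi_b$, and mean-square norm at most $\sigma_D\|\Pi_bZ\|$.

Projections $\Pi_b$ with the same $b$ modulo 3 are mutually orthogonal. Each residue class therefore contributes at most $\sigma_D$. The bounds on $\mathrm{Err}$ follow from Theorem 1 and Theorem 2(a) with $N=D$.

*(c), upper bound.* Write $e(x)=F(x)-F(z)$. Smoothness and the optimality of $z$ give
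$$\frac1m\sum_i\|\nabla\ell_i(x)-\nabla\ell_i(z)\|^2\le2Le(x),\qquad x\in\mathcal K.$$
Given a common point $x_0$, the nodes share their gradients there. They then run Algorithm 2 on the losses
$$\tilde\ell_i(x)=\ell_i(x)-\Big\langle\nabla\ell_i(x_0)-\frac1m\sum_j\nabla\ell_j(x_0),\,x\Big\rangle,$$
which have the same average as the $\ell_i$. Since $\sum_i(\bar v-v_i)=0$, replacing $v_i$ by $\bar v$ in (9) now costs at most
$$\frac1m\sum_i\langle\nabla\ell_i(\bar v)-\nabla\ell_i(x_0),\bar v-v_i\rangle\le\frac\rho2V(v)+\frac{2L}\rho\big(e(\bar v)+e(x_0)\big).$$
With $\rho=18L$, this yields $e(\bar v)\le e(x_0)/8+11Ls^2/N^2$.

Start with one proximal gradient step from $0$, whose error is at most $L/2$. In stage $j$, use $N=2^j$ and $s=2\sigma$. The indicator of $\lfloor m/2\rfloor$ nodes shows that $\sigma\ge\Lambda^-\ge\sqrt2/3$. Induction then bounds the error after stage $j$ by $22Ls^24^{-j}$. This takes at most $2^{j+1}+(2j+1)D+1$ rounds. For $T\ge CD\ln(2D)$ we can therefore reach $2^j\ge T/8$.

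*(c), lower bound.* By scaling, the smooth minimax error equals $L\theta_T$ for some $\theta_T$. Given a Lipschitz instance, put
$$\ell_i^L(x)=\min_{w\in\mathcal K}\Big\{\ell_i(w)+\frac L2\|w-x\|^2\Big\}.$$
This function is convex and $L$-smooth, and $\ell_i-G_i^2/(2L)\le\ell_i^L\le\ell_i$ on $\mathcal K$.

A call $h$ to $\ell_i^L$ is simulated by calling $\ell_i$ with the strictly convex function $w\mapsto\min_{x\in\mathcal K}\{h(x)+\frac L2\|w-x\|^2\}$. Hence $\mathrm{Err}(T)\le L\theta_T+1/(2L)$ for every $L>0$. Thus $\theta_T\ge\mathrm{Err}(T)^2/2$, and (b) applies. ∎

## VI. Conclusion

For time-invariant losses in high dimension, the optimal error on a network is the disagreement that martingales can sustain on it, up to a factor 2 and one flooding time. This gives the exact Euclidean constant on every fixed connected graph and shows how the norm changes the cost of a network.

The algorithms use knowledge of the network and relay many vectors per message, and we have not treated adversarially changing losses. We also leave open whether, for each fixed $p$, the $\ell_p$ constant is comparable to the Euclidean one on all graphs.

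## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Choose the counts round by round. Suppose node $i$ makes $Q$ queries in round $t$, and let $z_0,\dots,z_Q$ be its successive conditional means.

Scalar martingale differences satisfy $\sum_k\|\xi_k\|_p^s\le C_p\|\sum_k\xi_k\|_p^s$ with $s=\max\{p,2\}$ (the martingale cotype of $L_p$ [12]). Since $X$ is isomorphic to $\ell_p^{\dim X}$, it follows that $\sum_k(\mathbb E\|z_k-z_{k-1}\|)^s\le C(p,X)$, independently of $n$. For $Q\ge C(p,X)\varepsilon^{-s}$, some deterministic $k\le Q$ therefore has $\mathbb E\|z_k-z_{k-1}\|\le\varepsilon$. Set $k_{i,t}=k$.

Let $x$ be the $k$th query. Then $\mathbb E\|x-z_k\|\le2\varepsilon$, and
$$\mathbb E[\ell_i(x)-\ell_i(Z)]\le\mathbb E\langle\tilde g_i(x),x-Z\rangle+2\varepsilon=\mathbb E\langle\tilde g_i(x),x-z_k\rangle+2\varepsilon.$$
Thus $\mathbb E[\ell_i(M_{i,t})-\ell_i(Z)]\le(4G_i+2)\varepsilon$. Jensen's inequality also gives $\mathbb E\,r(M_{i,t})\le\mathbb E\,r(Z)$.

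Adjoin a uniform coordinate $a\in[n]$ to every $\sigma$-field. Then $M$ is an $X$-valued network martingale, so some $\lambda$ gives $\mathrm{dis}(v)\le\delta_N$. By convexity and (3),
$$\mathbb E[F(\bar v)-F(Z)]\le\frac1m\sum_iG_i\,\mathbb E\|v_i-\bar v\|+6\varepsilon\le\kappa\delta_N+6\varepsilon.$$
Rounding the output costs at most $2\varepsilon$. ∎

*Lemma 2.* Given $\varepsilon>0$, truncate and recenter to write $W=W'+W''$, where $\|W'\|_*\le b$ almost surely, $\mathbb E[W'\mid\mathcal F]=0$, and $W''$ has $L_q$ norm at most $\varepsilon$. Hölder's inequality gives $\mathbb E|\langle\mathbf W'',x\rangle|\le\varepsilon$.

Given $\mathcal F^{\otimes n}$, the coordinates of $\mathbf W'$ are independent and centered. Hence
$$\mathbb E\langle\mathbf W',x\rangle^2\le\frac{b^2}{n^2}\,\mathbb E\sum_a\|x^a\|^2\le b^2n^{\max\{1,2/p\}-2}\longrightarrow0.\qquad∎$$

## Appendix B. Proof of Corollary 1

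We estimate $\Lambda^\pm$ and apply Theorem 2(b).

*Paths.* The function $\phi_i=i$ gives $\Lambda^-\ge\sqrt{(m^2-1)/12}$. The same number bounds $\Lambda^+$ from above: center at the image of the middle node, or at the midpoint of the images of the two middle nodes.

*Large $p$.* Let $\phi_i=d_{iJ}$ with $J$ uniform. Then $\|\phi_i-\phi_j\|_p\ge m^{-1/p}d_{ij}$. By (3), $\bar d/(2e)\le\Lambda^-\le\Lambda^+\le\bar d$.

*Hypercubes.* On $\{-1,1\}^k$, take $\phi_i=\frac12\sum_a\epsilon_ai_a$ with independent random signs. Pairing antipodal nodes gives $\Lambda^-\ge\frac12\|\sum_a\epsilon_a\|_p$. This has order $\sqrt{k\min\{p,k\}}$, and equals $\sqrt k/2$ at $p=2$.

For $p\ge2$, the space $L_p$ satisfies [18]
$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\le\|x\|^2+(p-1)\|y\|^2.$$
Apply this while exposing the coordinates of a uniform node one at a time. For a 1-Lipschitz map, each increment has norm at most $1/2$. Hence $\Lambda^+\le\min\{\frac12\sqrt{(p-1)k},\,k\}$. The upper bound for $p<2$ is in Appendix C.

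*Expanders.* These estimates follow Bourgain [17] and Matoušek [19]. Let the degree be $b\ge3$, and let the simple random walk have spectral gap at least $g$.

Put $h=\max\{1,\lfloor\min\{p,\log_b(m/2)\}\rfloor\}$. A ball of radius $h-1$ has at most $\min\{b^h,m/2\}$ nodes. Include each node in a set $S$ independently with probability $b^{-h}/2$, and let $\phi_i=\min\{d(i,S),h\}$. At least half of all pairs have $d_{ij}\ge h$. For these pairs, $\Pr(\phi_i=0,\phi_j=h)\ge b^{-h}/4$, so $\|\phi_i-\phi_j\|_p\ge h/(4b)$. Thus $\Lambda^-\ge ch/b$.

Now let $\phi:[m]\to L_p$ be 1-Lipschitz. For $p\le2$, Schoenberg's theorem embeds the metric $\|x-y\|_p^{1/2}$ isometrically in Hilbert space. The Poincaré inequality then gives a node $j$ with $\frac1m\sum_i\|\phi_i-\phi_j\|\le1/g$. The function $i\mapsto\|\phi_i-\phi_j\|$ has variance at most $1/(2g)$. Hence $\Lambda^+\le C/g$.

For $p\ge2$, let $P$ be the lazy walk and $\Pi$ the averaging projection. Interpolation between $\ell_2^m(L_2)$ and $\ell_2^m(L_\infty)$ bounds the norm of $P^s-\Pi$ on $\ell_2^m(L_p)$ by $2(1-g/2)^{2s/p}$. This is at most $1/2$ for $s=\lceil Cp/g\rceil$. Moreover,
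$$\phi-\Pi\phi=(\phi-P^s\phi)+(P^s-\Pi)(\phi-\Pi\phi),$$
and the first term has norm at most $s$ at each node. Therefore $\Lambda^+\le2s$. Finally, $\Lambda^+\le D\le Cg^{-1}\log m$. ∎

## Appendix C. The Hypercube for $1<p<2$

Write $\mathrm{Av}$ for the average over nodes and $i^a$ for the neighbor of $i$ in direction $a$. We may take $N$ even. By linearity we may also take $Z>0$.

By the proof of Theorem 2(b), the function $i\mapsto\|A_i-\bar A\|_p$ is $\beta$-Lipschitz, so its variance is at most $\beta^2k/4$. It remains to bound its mean. By duality, it suffices to show
$$|\mathrm{Av}\,\mathbb E\,Y_iA_i|\le C_p\sqrt k\quad\text{whenever}\quad\textstyle\sum_iY_i=0,\ \ \mathrm{Av}\|Y_i\|_q^q\le1.$$

*Step 1: writing $Y$ as a flow.* Let $\partial_af(i)=\frac12(f(i)-f(i^a))$ and $P_s=\exp(-s\sum_a\partial_a)$. We use the gradient estimate
$$\sum_a(\partial_aP_sf)^2\le(e^{2s}-1)^{-1}P_s(f^2),$$
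which is Bessel's inequality applied to the representation of $\partial_aP_s$ in [20]. Put $\psi^a=\int_0^\infty\partial_aP_sY\,ds$. Since $q\ge2$,
$$\sum_a\psi^a=Y,\qquad\psi^a_{i^a}=-\psi^a_i,\qquad\mathrm{Av}\,\mathbb E\Big(\sum_a|\psi_i^a|^2\Big)^{q/2}\le(\pi/2)^q.\tag{10}$$

For given $i,a$, follow the chain that visits $i$ at odd times and $i^a$ at even times. Let $\mathcal G_t$ be its $\sigma$-fields, and put $U_t=\mathbb E[Z\mid\mathcal G_t]$ and $\Psi_t=\mathbb E[\psi_i^a\mid\mathcal G_t]$. By (7) and (10),
$$|\mathrm{Av}\,\mathbb E\,Y_iA_i|\le\mathrm{Av}\sum_a\sum_{t\text{ odd}}\mathbb E\,|U_{t+1}-U_t|\,|\Psi_{t+1}-\Psi_t|.\tag{11}$$

*Step 2: terms with $U_{t+1}\le2U_t$.* For $0<y\le2x$,
$$x^{p-2}(y-x)^2\le C_p\big[y^p-x^p-px^{p-1}(y-x)\big].$$
The bracket is nonnegative for all $x,y>0$, and its expectations telescope along each chain. By Cauchy–Schwarz, these terms contribute at most
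$$C_p\sqrt k\,\Big(\mathrm{Av}\sum_{t\text{ odd}}\mathbb E\,M_{i,t}^{2-p}\sum_a|\Psi_{t+1}-\Psi_t|^2\Big)^{1/2}.$$
Since $\mathcal F_{i,t}\subset\mathcal G_{t+1}\subset\mathcal F_{i,t+2}$, replacing $\mathcal G_{t+1}$ by $\mathcal F_{i,t+2}$ can only increase the expectation. The expression in parentheses is then at most $\mathrm{Av}\,\mathbb E(\sup_tM_{i,t})^{2-p}S_i^2$. Here $S_i$ is the square function of the $\ell_2^k$-valued martingale $(\mathbb E[\psi_i\mid\mathcal F_{i,t}])_{t\text{ odd}}$.

As $(2-p)/p+2/q=1$, the inequalities of Hölder, Doob and Burkholder, together with (10), bound this by $C_p$.

*Step 3: the remaining terms.* Put $J_1=0$ and $J_t=U_t\mathbf 1\{U_t>2U_{t-1}\}$. Let $\nu=(1+p)/2$. Since $y\mathbf 1\{y>2x\}\le6(y\ln(y/x)-y+x)$, telescoping and Jensen's inequality give
$$\mathbb E\Big[\sum_{t\ge s}J_t\Bigm|\mathcal G_s\Big]\le U_s+6\,\mathbb E[Z\ln(Z/U_s)\mid\mathcal G_s]\le C_p\,\mathbb E[Z^\nu\mid\mathcal G_s]^{1/\nu}.\tag{12}$$

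One chain contributes at most $\sum_t\mathbb E\,J_t(\Phi_t+\Phi_t')$, where $\Phi_t$ and $\Phi_t'$ are the running maxima of $|\Psi_s|$ over odd and even $s\le t$. Expand these maxima into their nonnegative adapted increments and apply (12). The contribution is then at most $C_p\,\mathbb E[W_i\Theta_i^a+W_{i^a}\Theta_{i^a}^a]$, where
$$W_i=\sup_t\mathbb E[Z^\nu\mid\mathcal F_{i,t}]^{1/\nu},\qquad\Theta_i^a=\sup_t\big|\mathbb E[\psi_i^a\mid\mathcal F_{i,t}]\big|.$$
Doob's inequality gives $\|W_i\|_p\le C_p$. Its $\ell_2$-valued form [12, Sec. 3.2] gives
$$\Big\|\Big(\sum_a(\Theta_i^a)^2\Big)^{1/2}\Big\|_q\le C_p\Big\|\Big(\sum_a|\psi_i^a|^2\Big)^{1/2}\Big\|_q.$$
By Hölder's inequality and (10), $\mathrm{Av}\,\mathbb E\,W_i\sum_a\Theta_i^a\le C_p\sqrt k$. Thus (11) is at most $C_p\sqrt k$. ∎

## Appendix D. Proof of Theorem 4

*Step 1: a local matrix bounds $\sigma$.* Suppose $\mathcal L$ is symmetric, annihilates the constants, has its other eigenvalues in $[1/2,3/2]$, and satisfies $\mathcal L_{ij}=0$ when $d_{ij}>R$. We claim that $\sigma\le5R$.

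Use the operators $E_{i,t}$ from Section V-C, with $M_{i,t}=E_{i,t}Z$, and use mean-square norms over nodes. Put $w_t=\mathcal LM_{\cdot,t}$. Then $w_{i,t}$ lies in the range of $E_{i,t+R}-E_{i,t-R}$. Hence
$$\tfrac23\|w_t\|^2\le\langle M_{\cdot,t},w_t\rangle=\langle M_{\cdot,t}-M_{\cdot,t-R},w_t\rangle.$$
Orthogonality of martingale increments now gives $\sum_t\|w_t\|^2\le9R/4$. Also $w_t\perp w_{t'}$ when $|t-t'|\ge2R$. Therefore
$$\mathrm{dis}(A)\le2\Big\|\sum_tw_t\Big\|\le2\sqrt{2R\cdot9R/4}\le5R.$$

*Step 2: the graph.* Let $s\ge3$ be odd, let $k=s^2$, and let $J$ be large. Join two points of $\mathbb Z_J^k$ if they differ by $\pm1$ in exactly $s$ coordinates and agree elsewhere. This graph is vertex- and edge-transitive.

Its generators generate $\mathbb Z^k$. Their convex hull is $\{\|x\|_\infty\le1,\ \|x\|_1\le s\}$, which contains the Euclidean unit ball. Write $x\in\mathbb Z^k$ as a nonnegative combination of generators with total weight at most $\|x\|_2$, and round the coefficients down. This gives $d(0,x)\le\|x\|_2+C(s)$.

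*Step 3: the classical parameters are large.* The map
$$x\mapsto\frac J{2\pi\sqrt s}\big(e^{2\pi\mathrm ix_a/J}\big)_{a\le k}$$
is 1-Lipschitz, so $D\ge\Lambda^+\ge J\sqrt s/(2\pi)$.

Averaging a gossip matrix over the automorphisms does not decrease its eigengap, and produces a multiple of the normalized Laplacian. The largest eigenvalue of that Laplacian is at least 1. One of its positive eigenvalues is $(1-\cos(2\pi/J))/s$. Hence $\gamma^{-1/2}\ge cJ\sqrt s$.

*Step 4: $\sigma$ is small.* Fix an even smooth real function $\varphi$, supported in $[-C_0,C_0]$, with $\hat\varphi(0)=1$ and $|\hat\varphi|\le1/4$ outside $(-1,1)$. Here $C_0$ is absolute. On $\mathbb R^k$, consider the Schwartz function
$$\hat\varphi(\|\xi\|_2)=\int\varphi(t)\cos(2\pi t\|\xi\|_2)\,dt.$$
By the finite propagation speed of the wave equation, it is the Fourier transform of a smooth even function $\chi$ supported in the ball of radius $C_0$.

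Let $S$ be convolution on $\mathbb Z_J^k$ with the periodization of $J^{-k}\chi(x/J)$. By Poisson summation, its eigenvalue at $\xi\in\mathbb Z^k\cap[-J/2,J/2]^k$ is
$$\mu_\xi=\sum_{\zeta\in\mathbb Z^k}\hat\varphi(\|\xi+J\zeta\|_2)=\hat\varphi(\|\xi\|_2)+o(1),$$
uniformly in $\xi$ as $J\to\infty$. For large $J$, the matrix $\mathcal L=\mu_0I-S$ satisfies the hypotheses of Step 1 with $R\le C_0J+C(s)$. Thus $\sigma\le CJ$ with an absolute constant. Choose $s$ large and then $J$ large. ∎
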